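\documentclass[12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}

\title{On Short Proofs of the Cone KYP Lemma and Its Rank One Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite-dimensional linear system which is controllable on a convex cone and whose cone of states has nonempty interior. Vladu, Megretski and Rantzer showed that such a system obeys an integral linear constraint exactly when a conic inequality is solvable. We prove their theorem, under the same assumptions, with one short algebraic induction in place of two separation arguments. We also simplify the proof of their rank one decomposition of positive semidefinite trajectories, which links the theorem to the Kalman-Yakubovich-Popov Lemma. A regularization removes the need to cut and rejoin trajectories where the rank changes, and it works for all locally integrable trajectories, analytic or not.
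\end{abstract}

\section{Introduction}
Many questions about all trajectories of a linear system can be settled by a single algebraic inequality. The classical instance is the Kalman-Yakubovich-Popov (KYP) Lemma, which for a controllable system turns an integral quadratic constraint into a linear matrix inequality, e.g., \cite{willems}\cite{rantzer}. A quadratic form in the state and input is linear in their outer product, so such questions can also be posed as linear problems on the positive semidefinite cone, e.g., \cite{bamieh}\cite{briat}.

Vladu, Megretski and Rantzer \cite{vmr} carried this point of view to arbitrary convex cones in finite dimensions. Their main theorem on integral constraints, \cite[Theorem 3]{vmr}, is a KYP Lemma for systems which are controllable on a cone and whose cone of states has nonempty interior. Its proof uses one hyperplane to show that the cone of velocities is the whole space. A second hyperplane, normalized through a case analysis, supplies the multiplier, and two corollaries on dissipation lead back to the integral constraint. The usual KYP Lemma is then reached through \cite[Theorem 4]{vmr}, which splits piecewise analytic positive semidefinite trajectories into rank one terms. This is the more delicate result. The terms are built on intervals of constant rank, with an appeal to analytic perturbation theory, then extended to the endpoints, and finally joined by a sequence of orthogonal transformations. We know of no other proof of either theorem.

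Our purpose is to give simpler proofs of both. For the main theorem (Theorem \ref{thm:cone}), we observe that controllability forbids any nonzero linear function of the state to be monotone along all trajectories. This property alone allows the multiplier to be found one coordinate at a time (Lemma \ref{lem:elim}), and no result from convex analysis is used. For the decomposition (Theorem \ref{thm:rank}), we change coordinates so that adding $\varepsilon I$ to the state block preserves the dynamics. One linear differential equation then gives the factors on the whole real line, and we let $\varepsilon$ tend to zero. This requires only local integrability, an extension announced without proof in \cite[Remark 5]{vmr}.

The ingredients have a history. Lemma \ref{lem:elim} is a form of the standard convex multiplier rule, cf.\ \cite[Section 28]{rockafellar}. Its proof combines the pairing used in Fourier-Motzkin elimination with the one-dimensional step of the Hahn-Banach theorem, and similar inductions are known for the Farkas lemma, e.g., \cite{bartl}. The implication $(ii)\Rightarrow(iii)$ of Theorem \ref{thm:cone} is proved as in \cite{vmr}. Realizing a nonsingular covariance by feedback is standard, e.g., \cite{cgp}, and both the uniqueness argument and the pseudoinverse formula in our proof of Theorem \ref{thm:rank} appear in \cite{vmr} on intervals of constant rank. Regularizing and then using compactness is also how the superposition principle for the continuity equation is proved \cite[Chapter 8]{ags}.

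Section \ref{sec:prelim} fixes conventions and proves the lemma. The theorems are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}, and Section \ref{sec:concl} sums up.

\section{Preliminaries}\label{sec:prelim}
All vector spaces are real, and $X^*$ is the dual of $X$. A convex cone is a nonempty set closed under addition and under multiplication by nonnegative scalars; it need not be topologically closed or pointed. The symmetric $n\times n$ matrices form the space $\Sym^n$, with positive semidefinite cone $\Sym^n_+$ and order $\preceq$. Matrices carry the Frobenius norm. The square root $P^{1/2}$ is continuous on $\Sym_+^n$, and the pseudoinverse $P^\dagger$ is continuous on the matrices of any fixed rank.

Differential equations are read in integrated form: $\dot x=v$ means that $v$ is locally Lebesgue integrable and $x(t)-x(s)=\int_s^t v\,d\tau$ for all $s,t$. A linear initial value problem with locally integrable coefficients has a unique solution on $\R$. A function is piecewise real analytic if each compact interval splits into finitely many pieces such that, on the interior of each piece, the function agrees with one that is analytic on the closed piece.

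The algebraic part of the argument is the following lemma.

\begin{lemma}\label{lem:elim}
Let $K$ be a convex cone, and let $\ell_1,\dots,\ell_d$ be linear functionals such that no combination $\sum_i c_i\ell_i$ with $(c_1,\dots,c_d)\neq0$ is nonnegative on $K$. If a linear functional $f$ is nonnegative on $\{z\in K\mid \ell_1(z)=\dots=\ell_d(z)=0\}$, then $f\geq\sum_i p_i\ell_i$ on $K$ for some real $p_1,\dots,p_d$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Put
\[
C=\{z\in K\mid \ell_1(z)=\dots=\ell_{d-1}(z)=0\},\qquad C_\pm=\{z\in C\mid \ell_d(z)=\pm1\}.
\]
Neither $\ell_d$ nor $-\ell_d$ is nonnegative on $C$, since the induction hypothesis applied to it would produce a forbidden combination. Hence $C_+$ and $C_-$ are nonempty. For $y\in C_+$ and $z\in C_-$, every $\ell_i$ vanishes at $y+z\in K$, so $-f(z)\leq f(y)$. Thus $p_d=\inf_{C_+}f$ is finite and $-f(z)\leq p_d\leq f(y)$. This says that $f-p_d\ell_d$ is nonnegative on $C_+$ and $C_-$. It is nonnegative on $C\cap\ker\ell_d$ by assumption, and so by scaling on all of $C$. Now apply the induction hypothesis to $f-p_d\ell_d$.
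\end{proof}

\section{Results}\label{sec:results}
Fix finite-dimensional normed spaces $Z,X$, a convex cone $K\subseteq Z$ and linear maps $E,L:Z\to X$. A \emph{trajectory} is a locally integrable function $z$ from an interval to $K$ with $\frac{d}{dt}E(z)=L(z)$, and its \emph{state} is $E(z)$. We use the notion of controllability from \cite{vmr}.

\begin{definition}
The pair $(E,L)$ is controllable on $K$ if, for all $x_0,x_1\in E(K)$, some continuous trajectory on a compact interval has initial state $x_0$ and final state $x_1$.
\end{definition}

The main theorem reads as follows. Its condition (i) is the conic inequality $L^*(p^*)-m^*\preceq_{K^*}0$ of \cite{vmr}, written out.

\begin{theorem}[{\cite[Theorem 3]{vmr}}]\label{thm:cone}
Assume that $(E,L)$ is controllable on $K$ and that $E(K)$ has an interior point. For each $m^*\in Z^*$, the following are equivalent:
\begin{enumerate}
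\item[(i)] Some $p^*\in X^*$ satisfies $p^*(L(z))\leq m^*(z)$ for all $z\in K$.
\item[(ii)] Every trajectory $z:\R\to K$ with $\int_{-\infty}^\infty\|z(t)\|\,dt<\infty$ satisfies
\[
\int_{-\infty}^{\infty}m^*(z(t))\,dt\geq0.
\]
\item[(iii)] $m^*$ is nonnegative on $K\cap\ker L$.
\end{enumerate}
The same holds if (ii) is restricted to piecewise continuous trajectories.
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

The two static theorems of \cite{vmr} are not needed below, but they too follow from the lemma.

\begin{remark}
Drop the two assumptions of Theorem \ref{thm:cone} and suppose instead that $L(K)=X$. The coordinates of $L$ then satisfy the hypothesis of Lemma \ref{lem:elim}, so (iii) implies (i). The converse is immediate. This is \cite[Theorem 1]{vmr}.
\end{remark}

\begin{remark}
For the strict version, assume only that $K$ is closed and pointed and that $m^*>0$ on $(K\cap\ker L)\setminus\{0\}$. As is well known, such a cone admits $e^*\in Z^*$ with $e^*>0$ on $K\setminus\{0\}$. On $K$, the continuous functions
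\[
g_N(z)=m^*(z)-e^*(z)/N+N\|L(z)\|
\]
increase with $N$ and are eventually positive at each unit vector. By compactness and scaling, some $g_N$ is nonnegative on $K$. Apply the previous remark to the cone $\{(z,x,s)\in K\times X\times\R\mid\|x\|\leq s\}$, the map $L(z)-x$ and the functional $m^*(z)-e^*(z)/N+Ns$. Setting $x=0$ and $s=0$ gives $m^*-p^*\circ L\geq e^*/N>0$ on $K\setminus\{0\}$. This is the nontrivial direction of \cite[Theorem 2]{vmr}.
\end{remark}

\subsection{Applications}
To reach linear-quadratic theory, let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, and partition matrices in $\Sym^{n+m}$ as
\[
Q=\begin{pmatrix}P&S^T\\S&R\end{pmatrix},\qquad P\in\Sym^n .
\]
Take $Z=\Sym^{n+m}$, $X=\Sym^n$, $K=\Sym_+^{n+m}$ and $E(Q)=P$, and let $L(Q)$ be the right-hand side of
\begin{equation}\label{eq:lift}
\dot P=AP+PA^T+BS+S^TB^T .
\end{equation}
The next theorem contains \cite[Theorem 4]{vmr}, which is its piecewise analytic case.

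\begin{theorem}\label{thm:rank}
For a locally integrable $Q:\R\to\Sym_+^{n+m}$, the following are equivalent:
\begin{enumerate}
\item[(i)] $Q$ solves \eqref{eq:lift}.
\item[(ii)] There are locally square integrable $x_i:\R\to\R^n$ and $u_i:\R\to\R^m$ such that, at every time,
\[
Q=\sum_{i=1}^{n+m}\begin{pmatrix}x_i\\u_i\end{pmatrix}\begin{pmatrix}x_i\\u_i\end{pmatrix}^T,
\]
where $\dot x_i=Ax_i+Bu_i$ for $i\leq n$ and $x_i=0$ for $i>n$.
\end{enumerate}
If $Q$ is a piecewise real analytic solution, then the $u_i$ can be taken locally bounded, with finitely many discontinuities in each bounded interval.
\end{theorem}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

The last assertion makes the $u_i$ continuous a.e.\ and locally Riemann integrable, as the conventions of \cite{vmr} require.

\begin{remark}\label{rem:spiral}
One cannot also demand one-sided limits of the $u_i$, even for polynomial $Q$. Let $n=m=2$, $A=0$, $B=I$, $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and
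\[
P=t^2I,\qquad S=t(I+J),\qquad R=2I .
\]
Then $Q\succeq0$ solves \eqref{eq:lift}. In any decomposition, $Y=(x_1\ x_2)$ and $U=(u_1\ u_2)$ satisfy $YY^T=P$ and $UY^T=S$, so $\dot Y=U=SP^{-1}Y=(I+J)Y/t$ for $t>0$. Hence $U=(I+J)e^{J\log t}Y(1)$ with $Y(1)$ orthogonal, and this has no limit as $t\downarrow0$. Note also that the gain $SP^{-1}$ is not integrable near $0$, which is why the proof regularizes it.
\end{remark}

As in \cite{vmr}, the two theorems combine to give the non-strict KYP Lemma in the time domain. Theorem \ref{thm:rank} now applies to every trajectory that occurs in Theorem \ref{thm:cone}.

\begin{proposition}[KYP]\label{prop:kyp}
Let $(A,B)$ be controllable and let $M\in\Sym^{n+m}$. The following are equivalent:
\begin{enumerate}
\item[(i)] Some $\Pi\in\Sym^n$ satisfies
\[
M+\begin{pmatrix}A^T\Pi+\Pi A&\Pi B\\B^T\Pi&0\end{pmatrix}\preceq0 .
\]
\item[(ii)] $\int_{-\infty}^\infty w^TMw\,dt\leq0$ for every square integrable $w=(x,u):\R\to\R^{n+m}$ for which either $x=0$ or $\dot x=Ax+Bu$.
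\end{enumerate}
\end{proposition}
\begin{proof}
See Section \ref{sec:proofs}.
\end{proof}

\section{Proofs}\label{sec:proofs}
The two theorems are proved independently of each other.

\begin{proof}[Proof of Theorem \ref{thm:cone}]\leavevmode

\underline{$(i)\Rightarrow(ii)$:} The function $g(t)=p^*(E(z(t)))$ is integrable on $\R$, so $g(T)-g(-T)\to0$ along some sequence $T\to\infty$. Pass to the limit along this sequence in
\[
\int_{-T}^Tm^*(z)\,dt\geq\int_{-T}^Tp^*(L(z))\,dt=g(T)-g(-T).
\]

\underline{$(ii)\Rightarrow(iii)$:} Let $z_0\in K\cap\ker L$. Steer the state from $0$ to $E(z_0)$, keep $z=z_0$ for a time $T$, steer the state back to $0$, and put $z=0$ at all other times. The states match at the junctions, so this is a piecewise continuous trajectory with compact support. By (ii), $b+Tm^*(z_0)\geq0$, where the contribution $b$ of the two transfers does not depend on $T$. Letting $T\to\infty$ gives $m^*(z_0)\geq0$.

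\underline{$(iii)\Rightarrow(i)$:} Suppose that $c^*\in X^*$ and $c^*\circ L\geq0$ on $K$. Then $c^*(E(z))$ is nondecreasing along every trajectory. Any point of $E(K)$ can be steered to any other, so $c^*$ is constant on $E(K)$. Since $E(K)$ has an interior point, $c^*=0$. Lemma \ref{lem:elim} therefore applies to $f=m^*$ and the coordinates $\ell_1,\dots,\ell_d$ of $L$ in any basis of $X$, and its conclusion is (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]\leavevmode

\underline{$(i)\Rightarrow(ii)$:} Replace $P$, $S$, $B$, $x_i$ by $e^{-At}Pe^{-A^Tt}$, $Se^{-A^Tt}$, $e^{-At}B$, $e^{-At}x_i$. This transforms $Q$ by an analytic congruence, and lets us assume that $A=0$, with $B$ now a continuous function of time.

For $0<\varepsilon\leq1$, put $P_\varepsilon=P+\varepsilon I$. The gain $F_\varepsilon=SP_\varepsilon^{-1}$ is locally integrable, so we may define $Y_\varepsilon$ and $U_\varepsilon$ on all of $\R$ by
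\[
\dot Y_\varepsilon=BU_\varepsilon,\qquad U_\varepsilon=F_\varepsilon Y_\varepsilon,\qquad Y_\varepsilon(0)=P_\varepsilon(0)^{1/2}.
\]
Both $Y_\varepsilon Y_\varepsilon^T$ and $P_\varepsilon$ solve the linear equation $\dot H=BF_\varepsilon H+H(BF_\varepsilon)^T$, the latter by \eqref{eq:lift} and $F_\varepsilon P_\varepsilon=S$. They agree at $t=0$, and hence everywhere. Thus
\begin{equation}\label{eq:factor}
Y_\varepsilon Y_\varepsilon^T=P_\varepsilon,\qquad U_\varepsilon Y_\varepsilon^T=S,\qquad U_\varepsilon U_\varepsilon^T=SP_\varepsilon^{-1}S^T\preceq R,
\end{equation}
where the inequality follows by taking a Schur complement in $Q+\operatorname{diag}(\varepsilon I,0)\succeq0$. In particular $\|BU_\varepsilon\|\leq\|B\|\sqrt{\tr R}$, a locally integrable bound independent of $\varepsilon$. The $Y_\varepsilon$ are therefore uniformly bounded and equicontinuous on compact intervals. By the Arzel\`a-Ascoli theorem, they converge locally uniformly to some $Y$ along a sequence $\varepsilon\to0$.

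Next, $F_\varepsilon\to SP^\dagger$ at every time. Indeed, $Pv=\lambda v$ gives $F_\varepsilon v=Sv/(\lambda+\varepsilon)$. If $\lambda=0$, then $w=(v,0)$ satisfies $w^TQw=0$, whence $Qw=0$ and $Sv=0$.

So $U_\varepsilon\to U:=SP^\dagger Y$ pointwise along the sequence, and $\dot Y=BU$ by dominated convergence. In the limit, \eqref{eq:factor} becomes $YY^T=P$, $UY^T=S$ and $UU^T\preceq R$, that is,
\begin{equation}\label{eq:G}
Q=GG^T,\qquad G=\begin{pmatrix}Y&0\\U&(R-UU^T)^{1/2}\end{pmatrix}.
\end{equation}
The matrix $G$ is measurable and $\|G\|^2=\tr Q$, so its columns are the required $(x_i,u_i)$.

\underline{$(ii)\Rightarrow(i)$:} Each of the first $n$ terms solves \eqref{eq:lift} by the product rule, and the other terms contribute to neither $P$ nor $S$.

\underline{Regularity:} Let $Q$ be piecewise real analytic. Then $\|G\|^2=\tr Q$ is locally bounded. By \eqref{eq:G} and $U=SP^\dagger Y$, the matrix $G$ is continuous on any open interval where $Q$ is continuous and $P$ has constant rank. On each analytic piece, every minor of $P$ either vanishes identically or has finitely many zeros. Such intervals therefore cover all but finitely many points of the piece.
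\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kyp}]
The cone $E(K)=\Sym^n_+$ has an interior point. Given $P_0,P_1\in\Sym_+^n$, steer each column of $P_0^{1/2}$ to the corresponding column of $P_1^{1/2}$ on $[0,1]$ with a continuous input. The outer products of the resulting pairs $(x_i,u_i)$ add up to a continuous trajectory from $P_0$ to $P_1$. Hence Theorem \ref{thm:cone} applies, and we take $m^*(Q)=-\tr(MQ)$.

Write $p^*(P)=\tr(\Pi P)$, and let $M_\Pi$ be the matrix in (i). Then $p^*(L(Q))-m^*(Q)=\tr(M_\Pi Q)$, so (i) is condition (i) of Theorem \ref{thm:cone}. For $w$ as in (ii), $ww^T$ is an integrable trajectory with $m^*(ww^T)=-w^TMw$. Conversely, by Theorem \ref{thm:rank}, every integrable trajectory $Q$ is a finite sum of such terms $w_iw_i^T$, the $w_i$ being square integrable because $\sum_i\|w_i\|^2=\tr Q$. So (ii) is equivalent to condition (ii) of Theorem \ref{thm:cone}.
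\end{proof}

\section{Conclusions}\label{sec:concl}
We have reproved the cone KYP Lemma of \cite{vmr} under its original assumptions. The multiplier comes from an induction which uses only addition and scaling in the cone and an infimum of real numbers. Separating hyperplanes, the identity $L(K)=X$ and the intermediate results on dissipation all drop out.

In the rank one decomposition, a single passage to the limit replaces the construction on intervals of constant rank, the endpoint limits, the orthogonal matching and the analytic perturbation theory. Existence then requires only local integrability, and analyticity serves only to limit the discontinuities of the inputs.

\end{document}
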